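# Global Optimality in POMDPs via Direct Gradient Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent on the average reward of a POMDP is known to find local optima. This paper shows that, with a suitable memory, it finds global ones. For stochastic policies acting on the last $L$ controls and observations, we prove a gradient domination inequality that needs no discounting, no resets and no bound on the mixing time of the policy. Once $L$ exceeds the forgetting time of the POMDP by a logarithmic factor, every stationary point is nearly optimal among all history-dependent policies with the same exploration rate. This threshold is sharp up to the logarithm. Leaving occasional random moves out of the window extends the result to every finite communicating POMDP, with a window of polynomial length. Consequently GPOMDP, run on one fixed schedule, attains the optimal average reward along a single sample path.

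## 1. Introduction

In the direct approach to reinforcement learning, an agent adjusts the parameters of a stochastic policy along the gradient of its long-term average reward $\eta$. Baxter and Bartlett (2000) showed that their GPOMDP algorithm estimates this gradient from one sample path of a Partially Observable Markov Decision Process (POMDP), without access to the state. The method reaches local optima, and their analysis does not say how good these are.

Acting well in a POMDP requires memory. Baxter and Bartlett mention two ways to provide it: concatenating past observations, and training a finite automaton. It is not enough that such a class contains a good policy. We need to know whether gradient ascent will find one.

Suppose the policy sees the last $L$ controls and observations, and that older data say little about the current state. The window is then nearly a Markov state, so one might hope to borrow the theory of fully observed problems. However, the approximation error is multiplied by the range of the differential value function, which can be as large as the mixing time of the policy. A policy that usually repeats the majority of its last $L$ controls has mixing time exponential in $L$. Even an exponentially small error can therefore be overwhelmed.

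The first contribution of this paper is to remove this obstacle. We show that *stationarity itself* confines the differential values to a range linear in $L$. This gives a bound on the distance from optimality in terms of the gradient (Theorem 1). The error term vanishes exponentially in $L$ as soon as the POMDP has a single sequence of controls and observations after which the prior hardly matters (Theorem 2).

The second contribution is to dispense with that condition. If the agent occasionally makes a few random moves and does not record them, all stationary points are nearly optimal in every communicating POMDP (Theorem 3).

The third contribution is algorithmic. With discount factors and running times that do not depend on the POMDP, GPOMDP converges globally (Theorem 4). With a growing window, its sample-path average reward converges to the optimum (Theorem 5). The running time is exponential in $L$, as is the number of parameters.

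Finally, we give examples showing that the window cannot be much shorter, and that trainable automata of any size do not share these properties.

## 2. Related Work

Gradient domination for fully observed problems was established by Agarwal et al. (2021) and Bhandari and Russo (2024). Fallah et al. (2025) prove a version for linear-quadratic-Gaussian control with history-based controllers. In finite POMDPs, memoryless policies can have bad local optima (Müller & Montúfar, 2022). For trainable memories, Kar et al. (2026) prove convergence to stationary points.

The closest results concern windows under filter stability. Kara and Yüksel (2022; 2023) prove near-optimality of window policies and of finite-memory Q-learning. Cayci et al. (2024), Anjarlekar et al. (2025) and Huang et al. (2026) give global guarantees for natural actor-critic and mirror descent methods. Jordan and Kamgarpour (2026) use approximate gradient domination over a finite horizon. In each case a discount factor or a horizon bounds the value function in advance. Demirci et al. (2024) reach the average-cost optimum through discounted problems, under a contraction condition on the filter. None of these works describes the stationary points of the average reward, and to our knowledge Theorem 1 is the first result that shows them to be nearly globally optimal in finite POMDPs.

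Even-Dar et al. (2005) showed that the optimal average reward of a connected POMDP can be learned without resets. They use long random walks as approximate resets, followed by exhaustive policy search or model building. What is new in Theorem 5 is that local gradient steps suffice.

We borrow several ideas. Bounding *optimal* differential values by travel times is standard in fully observed problems (Bartlett & Tewari, 2009). Conditions involving a single forgetting sequence go back to Kaijser (1975); see also Travers (2014). Exploratory moves of heavy-tailed duration appear in Dabney et al. (2021). The contraction argument in Theorem 3 is classical in filtering (Del Moral & Guionnet, 2001).

## 3. The Mathematical Framework

There are $n$ states, $N$ controls and $M$ observations. Control $u$ in state $i$ earns reward $r(i,u)\in[0,1]$, and we write $r_t=r(i_t,u_t)$. The observations may or may not include the rewards.

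A *symbol* is a pair $x=(u,y)$. Let $P_x(i,j)$ be the probability that control $u$ in state $i$ leads to state $j$ and observation $y$. In the notation of Baxter and Bartlett, $P_x(i,j)=p_{ij}(u)\nu_y(j)$. We need only that the $P_x$ are nonnegative and that each $P(u)=\sum_yP_{(u,y)}$ is stochastic. For a word $v=x_1\cdots x_t$, put $P_v=P_{x_1}\cdots P_{x_t}$, and call $v$ *feasible* if $P_v\ne0$.

Let $\bar P=\frac1N\sum_uP(u)$. The following assumption is in force throughout.

**Assumption 1.** *The POMDP is communicating, meaning that $\bar P$ is irreducible. Equivalently, there are $m\ge1$ and $\rho>0$ with*
$$\frac1m\sum_{k=1}^m\bar P^k(i,j)\ge\rho\qquad\text{for all } i,j.$$

Note that $n\le1/\rho$. If $\bar P$ merely has a unique stationary distribution, its support is closed under all controls. The policies we train enter it with probability 1, so the other states can be deleted.

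A *policy* $\sigma$ maps each history of symbols to a distribution over controls. The starting state is unknown, so we define
$$\eta^*:=\sup_\sigma\min_i\liminf_{T\to\infty}\frac1T\mathbf E_i^\sigma\sum_{t<T}r_t,\qquad V_T:=\max_\sigma\min_i\frac1T\mathbf E_i^\sigma\sum_{t<T}r_t .$$
Clearly $\eta^*\le\liminf V_T$. Restarting an optimal $T$-step policy every $T$ steps gives $V_T\le\eta^*$. Hence $V_T\to\eta^*$.

Fix an exploration rate $\alpha\in(0,1)$. Let $\mathcal P_\alpha$ be the set of distributions that give every control probability at least $\alpha/N$. A policy is *exploring* if it takes values in $\mathcal P_\alpha$. Let $\eta^*_\alpha$ be the supremum of $\limsup_T\frac1T\mathbf E_i^\sigma\sum_{t<T}r_t$ over exploring $\sigma$ and all $i$. Replacing each control of the restarted policy by a uniform one with probability $\alpha$ shows that
$$\eta^*_\alpha\ge V_T-\alpha T. \tag{1}$$

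The *window* $w_t$ consists of the last $L$ symbols, with $w_0$ arbitrary. A *window policy* chooses control $u$ with probability $\theta(w_t,u)$. The parameter space is
$$\Theta=\{\theta:\ \theta(w,\cdot)\in\mathcal P_\alpha\text{ for all }w\}.$$

Under $\theta$, the pair $s_t=(i_t,w_t)$ is a Markov chain. Write $K$ for its transition matrix, and $K_u$ for the transition matrix given control $u$. After $L$ steps the chain lies in
$$\mathcal R=\{(j,w):P_w(i,j)>0\text{ for some }i\}.$$
Every point of $\mathcal R$ can be reached from anywhere in at most $n+L$ steps. The chain therefore has a unique stationary distribution $\pi=\pi_\theta$, with support $\mathcal R$, and its average reward $\eta(\theta)$ does not depend on the start. The marginal $\pi(w)$ is positive exactly when $w$ is feasible.

## 4. The Gradient $\nabla\eta(\theta)$

For $\beta\in[0,1]$, let $h=h_\beta$ be the unique solution of
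$$h=r_\theta-\eta+\beta Kh,\qquad \sum_s\pi(s)h(s)=0,$$
where $r_\theta(i,w)=\sum_u\theta(w,u)r(i,u)$. For $s=(i,w)$ define
$$A_\beta(s,u):=r(i,u)-\eta+\beta K_uh(s)-h(s),$$
$$\nabla_{\!\beta}\eta(w,u):=\sum_i\pi(i,w)A_\beta\big((i,w),u\big).$$
Note that $\sum_u\theta(w,u)A_\beta(s,u)=0$. Averaging $A_1$ under another policy $\theta'$ gives the usual performance difference identity
$$\eta(\theta')-\eta(\theta)=\sum_{s=(i,w)}\pi_{\theta'}(s)\sum_u\big(\theta'(w,u)-\theta(w,u)\big)A_1(s,u). \tag{2}$$
Thus $\nabla\eta:=\nabla_{\!1}\eta$ is the gradient of $\eta$ along $\Theta$. For $\beta<1$ and rewards that depend only on the state, $\nabla_{\!\beta}\eta$ agrees along $\Theta$ with the approximate gradient of Baxter and Bartlett, up to a factor $\beta$.

We measure the gradient by the best improvement it offers per visit to a window:
$$\Gamma_\beta(\theta):=\max_{w\text{ feasible}}\ \max_{\mu\in\mathcal P_\alpha}\ \frac1{\pi(w)}\sum_u\mu(u)\,\nabla_{\!\beta}\eta(w,u)\ \ge\ 0 .$$
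Call $\theta$ a *stationary point* if $\langle\nabla\eta,\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$. This is equivalent to $\Gamma_1(\theta)=0$, and it holds at every local maximum.

## 5. Bounding $\eta^*_\alpha-\eta(\theta)$ by the Gradient

For a prior $q$ on the states and a word $v$ with $qP_v\neq0$, let $F(q,v)$ be the posterior, that is, $qP_v$ normalized to sum to 1. Put
$$d_v(q,q'):=\|F(q,v)-F(q',v)\|_{TV}$$
if both posteriors are defined, and $d_v(q,q'):=0$ otherwise. Here $\|\cdot\|_{TV}$ is half the $\ell_1$ norm. Writing $X^t$ for the first $t$ symbols, define
$$\phi(t):=\sup_{q,\,q',\,\sigma\text{ exploring}}\mathbf E_q^\sigma\,d_{X^t}(q,q').$$

**Theorem 1.** *Let $D=(L+m)/\rho$ and $\kappa=2n\phi(L)+1-\beta$. For all $\theta\in\Theta$ and $\beta\in[0,1]$,*
$$\eta^*_\alpha-\eta(\theta)\le2\,\Gamma_\beta(\theta)+4D\kappa. \tag{3}$$
*If $D\kappa\le1/2$, then also*
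$$\max h_\beta-\min h_\beta\le2D\,\big(2+\Gamma_\beta(\theta)\big). \tag{4}$$

*Proof.* If $D\kappa>1/2$ then (3) is trivial, so assume $D\kappa\le1/2$. Drop the subscript $\beta$, and put $H=\max h-\min h$. Since $h$ has mean zero under $\pi$, we have $|h|\le H$.

*Step 1: a drift bound for every exploring policy.* Let $b_w=\pi(\cdot\mid w)$, and let $\delta_j$ be the point mass at state $j$. Running the stationary chain for $L$ steps gives
$$\pi(\cdot,w)=\sum_{j,w'}\pi(j,w')\,c(w',w)\,\delta_jP_w,$$
where $c(w',w)$ is the product of the $L$ control probabilities along the way. This product does not involve the hidden states. So $b_w$ is a convex combination of the posteriors $F(\delta_j,w)$.

Now run any exploring policy $\sigma$ from any start, and let $t\ge L$. Condition on the first $t-L$ symbols, and let $q$ be the conditional law of $i_{t-L}$. The continuation of $\sigma$ is again exploring. Given all $t$ symbols, $i_t$ has law $F(q,w_t)$ and is independent of $u_t$. By convexity,
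$$\mathbf E\,\|F(q,w_t)-b_{w_t}\|_{TV}\le\sum_j\mathbf E\,d_{w_t}(q,\delta_j)\le n\phi(L).$$
If $i_t$ had conditional law $b_{w_t}$, the conditional mean of $A(s_t,u_t)$ would be at most $\Gamma$. As a function of $i$, $A((i,w),u)$ varies by at most $1+2H$. Hence
$$\mathbf E\,A(s_t,u_t)\le\Gamma+n\phi(L)(1+2H).$$
Since $r-\eta+K_uh-h=A+(1-\beta)K_uh$, we obtain
$$\mathbf E^\sigma\big[r_t-\eta+h(s_{t+1})-h(s_t)\big]\le\Gamma+\kappa(1+H)\qquad(t\ge L). \tag{5}$$

*Step 2: reducing $H$ to values the agent can aim for.* A particular window may take exponentially long to reach, so we compare expectations instead. Let $h^+$ and $h^-$ be the maximum and minimum of $\mathbf E_i^\sigma h(s_L)$ over states $i$ and exploring policies $\sigma$. By compactness they are attained, say at $(i^+,\sigma^+)$ and $(i^-,\sigma^-)$. The initial window plays no role, because it has been overwritten by time $L$.

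Started from a fixed window, $\theta$ is itself an exploring policy, and
$$h(s)=\mathbf E_s^\theta\sum_{t<L}\beta^t(r_t-\eta)+\beta^L\,\mathbf E_s^\theta h(s_L).$$
As $s$ varies, the first term stays in an interval of length $L$. Therefore
$$H\le L+h^+-h^-. \tag{6}$$

*Step 3: travelling from $h^-$ towards $h^+$.* For $1\le k\le m$, consider the following exploring policy, started from $i^-$. It follows $\sigma^-$ for $L$ steps, uses uniform controls for $k$ steps, and then starts $\sigma^+$ afresh.

Given the state at time $L+k$, the mean of $h(s_{2L+k})$ is at least $h^-$, and it equals $h^+$ if that state is $i^+$. Also $\mathbf E\,h(s_L)=h^-$. Sum (5) over $L\le t<2L+k$ and use $r_t-\eta\ge-1$ to get
$$\Pr(i_{L+k}=i^+)\,(h^+-h^-)\le(L+m)\big(1+\Gamma+\kappa(1+H)\big).$$
By Assumption 1, the probability on the left averages to at least $\rho$ over $k$. Combining this with (6) and $1+L\le D$ gives
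$$1+H\le D(2+\Gamma)+D\kappa(1+H).$$
Since $D\kappa\le1/2$, we conclude that $1+H\le2D(2+\Gamma)$. This proves (4).

*Step 4.* Average (5) over time for an arbitrary exploring policy. The terms in $h$ telescope, so
$$\eta^*_\alpha-\eta\le\Gamma+\kappa(1+H)\le\Gamma+2D\kappa(2+\Gamma)\le2\Gamma+4D\kappa.\qquad\square$$

Taking $\beta=1$, every stationary point is within
$$\epsilon_L:=8nD\,\phi(L)$$
of $\eta^*_\alpha$. The theorem also clarifies the role of $\beta$. The bias bound of Baxter and Bartlett requires $1/(1-\beta)$ to exceed the mixing time of the policy, which may be exponential in $L$. For points with $\Gamma_\beta=0$ to be nearly optimal, it is enough that $1/(1-\beta)$ be large compared with $D$.

To see when $\epsilon_L$ is small, define the *forgetting time*
$$\tau:=\min\{t\ge1:\phi(t)\le1/8\}.$$

**Theorem 2.** *The forgetting time is finite if and only if some feasible word $v$ has $d_v(q,q')\le1/64$ for all $q,q'$. In that case $\phi(t)\le2^{-\lfloor t/\tau\rfloor}$. Consequently there is a universal constant $C$ such that, for $0<\epsilon\le1/2$ and*
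$$L\ge C\,\tau\log\frac{\tau m}{\rho\epsilon},$$
*every stationary point satisfies $\eta(\theta)\ge\eta^*_\alpha-\epsilon$.*

*Proof.* We first show that, for every exploring $\sigma$,
$$\mathbf E_q^\sigma\,d_{X^t}(q,q')\le4\,\|q-q'\|_{TV}\,\phi(t). \tag{7}$$
Let $e=\|q-q'\|_{TV}$; the cases $e=0$ and $e=1$ are immediate. Write $q=(1-e)c+ea$ and $q'=(1-e)c+ea'$, where $a,a',c$ are distributions. Let $p_q(v)$ be the probability of the word $v$ under $\sigma$ and prior $q$, so that $p_q=(1-e)p_c+ep_a$.

When $p_a(v)>0$, we have $d_v(q,q')\le d_v(a,q)+d_v(a,q')$. The part $ep_a$ therefore contributes at most $2e\phi(t)$ to the left side of (7).

When $p_c(v)>0$, we have $d_v(q,q')\le d_v(c,q)+d_v(c,q')$. The posterior $F(q,v)$ is a mixture of $F(c,v)$ and $F(a,v)$, with weight $ep_a(v)/p_q(v)$ on the latter. Hence
$$(1-e)\,p_c(v)\,d_v(c,q)\le e\,p_a(v)\,d_v(a,c),$$
and likewise for $q'$ and $a'$. Summing over $v$ gives another $2e\phi(t)$, which proves (7).

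Applying (7) conditionally on the first $t'$ symbols gives $\phi(t'+t)\le4\phi(t')\phi(t)$. Since $4\phi(\tau)\le1/2$ and $\phi\le1$, the exponential bound follows. The last claim then follows from Theorem 1 and $n\le1/\rho$.

Suppose that $v$ is as stated. From any state and under any exploring policy, $v$ occurs within the next $n+|v|$ steps with probability bounded away from zero. When it is first completed, the two posteriors are within $1/64$ of each other, or the second is undefined from then on. By (7), their expected distance at any later time is at most $1/16$. Thus $\limsup\phi(t)\le1/16$, and $\tau$ is finite.

Conversely, let $\tau$ be finite and let $q$ be uniform. Then $\mathbf E_q^\sigma\sum_jd_{X^t}(q,\delta_j)\le n\phi(t)\to0$. So for some feasible $v$, every defined $F(\delta_j,v)$ is within $1/128$ of $F(q,v)$. By convexity, this $v$ has the stated property. $\square$

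The condition concerns just one word, and the filter need not contract on any other. It holds if some observation identifies a state, or if some control resets the state. In the model of Baxter and Bartlett it also holds if one matrix $P(u)$ is strictly positive, by the argument of the next section. It fails, for example, when all controls permute the states and every observation is possible in every state.

## 6. Forcing the Agent to Forget

The remaining POMDPs need only a small change in how the agent explores. After each recorded step, with probability $\alpha$, the agent makes an *excursion*. It applies $k$ uniformly random controls, where $k\ge1$ has probability
$$p_k=\frac4{k(k+1)(k+2)}.$$
Nothing is written to the window during an excursion, not even the fact that it took place. The mean length of an excursion is 2, and the rule uses no knowledge of the POMDP.

The recorded steps form a POMDP with the same states and rewards, and with matrices $P_xR$, where
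$$R=(1-\alpha)I+\alpha\sum_{k\ge1}p_k\bar P^k .$$
Whenever excursions are used, $\eta(\theta)$ denotes the average reward per recorded step. The quantities $\eta^*$ and $V_T$ always refer to the original POMDP.

**Theorem 3.** *Use excursions, and let $\lambda=\alpha\rho/(2m^2)$. For all $T\ge1$ and $\theta\in\Theta$,*
$$\eta(\theta)\ge V_T-2\alpha T-8(L+1)\lambda^{-2}e^{-\lambda L}-2\Gamma_1(\theta). \tag{8}$$
*The average reward per actual time step is at least $\eta(\theta)-2\alpha$.*

*Proof.* For $k\le m$ we have $p_k\ge2/(3m^3)$, so every entry of $R$ is at least $\lambda$. The same is then true of $\bar PR$. Hence the recorded POMDP satisfies Assumption 1 with $(1,\lambda)$ in place of $(m,\rho)$, and $n\le1/\lambda$.

Condition on a word $x_1\cdots x_L$. The states before and after each factor of $P_{x_1}R\cdots P_{x_L}R$ form an inhomogeneous Markov chain, and the prior affects only its initial law. Across a factor $R$, the probability of moving from $j$ to $j'$ is
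$$\frac{R(j,j')f(j')}{\sum_lR(j,l)f(l)}\ \ge\ \lambda\,\frac{f(j')}{\sum_lf(l)},$$
where $f$ is the vector of row sums of the product of the later factors. The lower bound does not depend on $j$. Each of these $L$ transitions therefore contracts total variation by $1-\lambda$, and the other transitions do not increase it. So $\phi(L)\le e^{-\lambda L}$, and $\epsilon_L\le8(L+1)\lambda^{-2}e^{-\lambda L}$.

Run the policy used for (1) on the recorded steps. With probability at least $1-2\alpha T$, independently of its starting state, a block of $T$ steps contains no replaced control and no excursion. Thus $\eta^*_\alpha\ge V_T-2\alpha T$ in the recorded POMDP, and Theorem 1 gives (8).

Finally, the long-run fraction of steps that are recorded is $1/(1+2\alpha)$, and rewards are nonnegative. $\square$

Taking $\alpha=\epsilon/(4T+4)$, every stationary point earns at least $V_T-\epsilon$ once $L$ is of order
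$$\frac{m^2T}{\rho\epsilon}\,\log\frac{mT}{\rho\epsilon}.$$
This bound does not depend on the observation probabilities at all. If $m$, $\rho$ and $T$ are unknown, take $\alpha=L^{-1/2}$. Then, in every communicating POMDP, the reward of the *worst* stationary point tends to $\eta^*$ as $L\to\infty$.

## 7. A Stochastic Gradient Ascent Algorithm

Algorithm 1 is projected gradient ascent driven by GPOMDP. It uses the vectors
$$\psi_t(w,u)=\mathbf 1\{w=w_t\}\Big(\frac{\mathbf 1\{u=u_t\}}{\theta(w,u)}-1\Big).$$
These differ from the likelihood ratios $\nabla\log\theta(w_t,u_t)$ by vectors orthogonal to $\Theta$, which do not affect the projected update.

> **Algorithm 1.** Projected ascent with GPOMDP.
>
> **Given:** a window length $L$, an exploration rate $\alpha$, any $\theta_1\in\Theta$, and an arbitrary unknown starting state.
>
> For $k=1,2,\dots$:
> 1. Set $\beta=1-k^{-4}$, $T=k^{12}$ and $z_{-1}=0$.
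> 2. Continue the sample path for $T$ steps under $\theta_k$, computing $z_t=\beta z_{t-1}+\psi_t$.
> 3. Set $\Delta_k=\frac1T\sum_{t<T}r_tz_t$.
> 4. Let $\theta_{k+1}$ be the Euclidean projection of $\theta_k+k^{-1/2}\Delta_k$ onto $\Theta$.

The exponents are chosen to keep the proofs short. Let $c_0$ be the smallest positive entry of the matrices $P_x$, and put
$$\Lambda=2(n+L)\big(MN/(\alpha c_0)\big)^{n+L}.$$
In this section $\|\cdot\|$ is the Euclidean norm, and exponents written $O(1)$ are universal constants.

**Theorem 4.** *There is a random variable $\Xi$ with $\mathbf E\,\Xi\le\Lambda^{O(1)}$ such that, for all $k\ge1$,*
$$\eta(\theta_{k+1})\ge\eta^*_\alpha-\epsilon_L-\Xi/\sqrt k .$$

*Proof. Step 1: uniform bounds.* Under any $\theta\in\Theta$, each point of $\mathcal R$ is reached from anywhere within $n+L$ steps with probability at least $(\alpha c_0/N)^{n+L}$. Its expected hitting and return times are therefore at most $\Lambda/2$. It follows that $\pi(w)\ge2/\Lambda$ for feasible $w$. It also follows that, for any reward function of $s$ with values in $[0,1]$, the centered solution of the Poisson equation is bounded by $\Lambda$. The dimension and diameter of $\Theta$, and $\|\psi_t\|$, are at most $\Lambda$ too.

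Applying (2) with indicator functions as rewards gives $\|\pi_{\theta'}-\pi_\theta\|\le\Lambda^{O(1)}\|\theta'-\theta\|$. Substituting this back into (2) gives
$$\big|\eta(\theta')-\eta(\theta)-\langle\nabla\eta(\theta),\theta'-\theta\rangle\big|\le\Lambda^{O(1)}\|\theta'-\theta\|^2. \tag{9}$$

*Step 2: the estimation error.* Fix an iteration and condition on everything before it. Let $h=h_1$ and $\zeta_t=r_t-\eta+h(s_{t+1})-h(s_t)$. Given the path up to $s_t$, both $\psi_t$ and $\zeta_t$ have mean zero. The conditional mean of $\zeta_t\psi_t$ is the vector $G(s_t)$ with entries $\mathbf 1\{w=w_t\}A_1(s_t,u)$, and the mean of $G$ under $\pi$ is $\nabla\eta$. Summation by parts gives
$$\sum_{t<T}r_tz_t=\sum_t\zeta_t\psi_t+\Big[\eta\sum_tz_t+\beta\sum_t\zeta_tz_{t-1}+\sum_th(s_t)\psi_t\Big]-(1-\beta)\sum_th(s_t)z_{t-1}-h(s_T)z_{T-1}.$$

We bound the four terms in order.

- By the Poisson equation for $G$, the first is $T\nabla\eta$ plus a martingale and a boundary term. The increments and the boundary term have size $\Lambda^{O(1)}$.
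- Since $\sum_tz_t=\sum_t\psi_t(1-\beta^{T-t})/(1-\beta)$, the bracket is a sum of $T$ martingale differences of size $\Lambda^{O(1)}/(1-\beta)$.
- The $\psi_t$ are martingale differences, so $\mathbf E\|z_t\|^2\le\Lambda^2/(1-\beta)$. The third term thus has expected norm at most $T\Lambda^2\sqrt{1-\beta}$.
- The last term has norm at most $\Lambda^2/(1-\beta)$.

Hence $\xi_k:=\|\Delta_k-\nabla\eta(\theta_k)\|$ satisfies
$$\mathbf E\,\xi_k\le\Lambda^{O(1)}\Big(\sqrt{1-\beta}+\frac1{(1-\beta)\sqrt T}\Big)\le\Lambda^{O(1)}k^{-2}. \tag{10}$$

*Step 3: the recursion.* Let $g_k=\eta^*_\alpha-\epsilon_L-\eta(\theta_k)$. Theorem 1 gives $\Gamma_1(\theta_k)\ge g_k/2$. So some $\theta^\circ\in\Theta$, differing from $\theta_k$ in at most one window, satisfies
$$\langle\nabla\eta(\theta_k),\theta^\circ-\theta_k\rangle\ge g_k/\Lambda,\qquad\|\theta^\circ-\theta_k\|^2\le2.$$
Choose an integer $k_0=\Lambda^{O(1)}$, with $k_0\ge\Lambda$, such that the constant in (9) is at most $\sqrt{k_0}/2$. The step $\theta_{k+1}-\theta_k$ maximizes $\langle\Delta_k,d\rangle-\frac{\sqrt k}2\|d\|^2$ over $d\in\Theta-\theta_k$. For $k\ge k_0$, comparing it with $d=(\Lambda/k)(\theta^\circ-\theta_k)$ and using (9) gives
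$$\eta(\theta_{k+1})-\eta(\theta_k)\ge g_k/k-\Lambda^2k^{-3/2}-2\Lambda\xi_k .$$
Equivalently, $kg_{k+1}\le(k-1)g_k+\Lambda^2k^{-1/2}+2\Lambda k\xi_k$. Summing from $k_0$, and using $g_{k_0}\le1$, gives $g_{k+1}\le\Xi/\sqrt k$ with
$$\Xi=k_0+2\Lambda^2+2\Lambda\sum_{j\ge1}\sqrt j\,\xi_j .$$
The same bound is trivial for $k<k_0$, and (10) gives $\mathbf E\,\Xi\le\Lambda^{O(1)}$. $\square$

Fix $\alpha$ and a POMDP with finite forgetting time. Then $L=O(\log(1/\epsilon))$ suffices, and Algorithm 1 comes within $\epsilon$ of $\eta^*_\alpha$, in expectation, after a number of steps polynomial in $1/\epsilon$. The degree depends on the POMDP and on $\alpha$.

The two remaining inputs can also be removed. For $L=2,3,\dots$, let *stage* $L$ run $2^{L^2}$ iterations of Algorithm 1 on the recorded steps, with excursions and $\alpha=L^{-1/2}$. Each stage starts from the uniform policy. The environment is never reset.

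**Theorem 5.** *In every communicating POMDP, and from every starting state, the average reward collected by the staged algorithm converges to $\eta^*$ with probability 1.*

*Proof.* The positive entries of $P_xR$ are at least $c_0\lambda$, so stage $L$ has $\log\Lambda=O(L\log L)$. By Markov's inequality and the Borel–Cantelli lemma, with probability 1 we have $\Xi\le2^{L^2/8}$ in all but finitely many stages.

Theorem 4, the bounds in the proof of Theorem 3, and $V_T\to\eta^*$ then give $\eta(\theta_k)\ge\eta^*-o(1)$ as $L\to\infty$, uniformly over $k>2^{L^2/2}$. The last claim of Theorem 3 gives $\eta(\theta_k)\le\eta^*+2\alpha$. The earlier iterations of stage $L$ take at most $2^{13L^2/2}$ recorded steps, while stage $L-1$ takes at least $2^{12(L-1)^2}$. So the average of $\eta(\theta)$ over the first $t$ recorded steps tends to $\eta^*$.

The total reward on those steps differs from the sum of the values $\eta(\theta)$ by the martingale $\sum\zeta$, plus at most $2\Lambda$ per iteration. By time $t$ we have $\Lambda=t^{o(1)}$, and at most $t^{1/12+o(1)}$ iterations have begun. The difference is therefore $o(t)$ with probability 1, by the strong law for martingales. Finally, excursions occupy $o(t)$ steps, because their lengths have finite mean and $\alpha\to0$. $\square$

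## 8. Examples

Throughout this section $\alpha\le1/10$, and there are no excursions.

### 8.1 Windows Shorter than the Forgetting Time

The threshold in Theorem 2 is sharp up to its logarithm, even when the optimal policy needs no memory.

**Theorem 6.** *For every $L$ there is a two-state POMDP with $\tau\le85L$, $m=1$ and $\rho=1/(80L)$ in which a constant control is optimal, yet $\eta$ has a strict local maximum with $\eta(\theta)\le\eta^*_\alpha-0.4$.*

*Proof.* Let $\gamma=1/(2L)$. The states are 0 and 1, and there is one observation. Control $a_1$ earns 1, and moves state 1 to state 0 with probability $\gamma$. Control $a_2$ earns $i/2$ in state $i$, and moves state 0 to state 1 with probability $\gamma/20$. Otherwise the state is unchanged. The smallest entry of $\bar P$ is $1/(80L)$. Also $\phi(t)\le(1-\gamma/20)^t$, so $\tau\le85L$.

Let $\theta$ choose $a_1$ with probability $e=\alpha/2\le1/20$ in every window. Then $\eta(\theta)\le0.525$, whereas $\eta^*_\alpha\ge0.95$. The two transition probabilities under $\theta$ sum to
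$$\chi=e\gamma+(1-e)\gamma/20\le\gamma/10.$$
State 1 therefore has stationary probability at least $0.475$. The function $h=h_1$ depends only on the hidden state, and
$$h(1)-h(0)=\frac{1-e}{2\chi}\ge\frac{4.75}\gamma .$$

The controls in a window are independent of the state at its start. So every window has $b:=b_w(1)\ge0.475(1-\gamma)^L\ge0.2375$. The mean advantage of $a_2$ over $a_1$ in that window is
$$b/2-1+\big(h(1)-h(0)\big)\big(b\gamma+(1-b)\gamma/20\big)\ge5.25\,b-1>0 .$$
Thus $\theta$ is a vertex of $\Theta$ at which every feasible direction has strictly negative derivative. $\square$

The window must also contain the controls. Suppose there is one observation and the state is the previous control. Let repeating $a_1$ earn 1, repeating $a_2$ earn $1/2$, and switching earn 0. A policy on concatenated observations alone is just a probability $e$ of choosing $a_1$. Its reward $e^2+(1-e)^2/2$ has a bad local maximum at $e=\alpha/2$, for every $L$.

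### 8.2 Trainable Finite Automata

One might suspect that Theorem 2 is simply an effect of having many parameters. Consider an automaton with $J$ internal states, as in Aberdeen and Baxter (2002). In internal state $g$, on observing $y$, it draws a control from $\mu(\cdot\mid g,y)$ and its next internal state from $\omega(\cdot\mid g,y)$. Both are trained, subject to $\mu\ge\alpha/N$ and $\omega\ge\alpha/J$. The next example is a partial pooling equilibrium, of the kind familiar from signalling games.

**Theorem 7.** *There is a POMDP in which every stationary point for windows of length 2 attains $\eta^*_\alpha$, while for every $J\ge10$ the automata with $J$ states have a local maximum earning less than $2/5$ of their optimum.*

*Proof.* Cue steps and query steps alternate, regardless of the controls. At a cue step, a fresh uniform $c\in\{1,\dots,10\}$ is observed and the reward is 0. At the following query step the observation is blank. The agent may name $c$, earning 1 if correct. It may name the lower or upper half of the range, earning $0.3$ if correct. Or it may pass, earning $0.2$. Two consecutive observations determine the state, so $\phi(2)=0$ and Theorem 1 gives the first claim.

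Let $\bar\omega(\cdot\mid c)$ be the average of $\omega(\cdot\mid g,c)$ under the stationary law of $g$ at cue steps. The reward per query is a bilinear function $f$ of $\bar\omega$ and $\mu(\cdot\mid\cdot,\text{blank})$.

Consider the automaton that gives the largest allowed probability to the following choices. From every $g$, it moves to internal state 1 on a lower cue and to internal state 2 on an upper cue. At a query, it names the corresponding half in states 1 and 2, and passes elsewhere.

In states 1 and 2, the named half earns at least $0.27$, while every alternative earns at most $0.2$. In the other states the cue is uniform, so passing is strictly best. Given these answers, each cue is sent to its strictly best internal state. Hence $f$ has a strict local maximum here. Nearby parameters give nearby $\bar\omega$, so the automaton is a local maximum of the average reward. It earns at most $0.3$ per query, whereas storing and naming the cue earns at least $(1-\alpha)^2\ge0.81$. $\square$

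## 9. Conclusion

A long enough window of controls and observations, together with a little exploration, makes every stationary point of the average reward nearly optimal. Window policies may mix exponentially slowly, but stationarity keeps their differential values small. Direct gradient ascent is therefore a globally convergent method for every finite communicating POMDP.

Two limitations remain. Our policies are tables with exponentially many entries, and we have not treated compact parameterizations. Also, when the forgetting time is infinite, our guarantee relies on unrecorded excursions. We do not know whether they are necessary, that is, whether a fixed POMDP at a fixed exploration rate can have bad local maxima for arbitrarily long, fully recorded windows.

## References

Aberdeen, D., & Baxter, J. (2002). Scaling internal-state policy-gradient methods for POMDPs. *ICML*.

Agarwal, A., Kakade, S., Lee, J., & Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. arXiv:1908.00261.

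Anjarlekar, A., Etesami, S. R., & Srikant, R. (2025). Scalable policy-based RL algorithms for POMDPs. arXiv:2510.06540.

Bartlett, P. L., & Tewari, A. (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.

Baxter, J., & Bartlett, P. L. (2000). Reinforcement learning in POMDP's via direct gradient ascent. *ICML*. arXiv:2512.02383.

Bhandari, J., & Russo, D. (2024). Global optimality guarantees for policy gradient methods. arXiv:1906.01786.

Cayci, S., He, N., & Srikant, R. (2024). Finite-time analysis of natural actor-critic for POMDPs. arXiv:2202.09753.

Dabney, W., Ostrovski, G., & Barreto, A. (2021). Temporally-extended ε-greedy exploration. *ICLR*.

Del Moral, P., & Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Annales de l'Institut Henri Poincaré (B)*, 37.

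Demirci, Y. E., Kara, A. D., & Yüksel, S. (2024). Average cost optimality of partially observed MDPs: Contraction of non-linear filters, optimal solutions and approximations. arXiv:2312.14111.

Even-Dar, E., Kakade, S., & Mansour, Y. (2005). Reinforcement learning in POMDPs without resets. *IJCAI*.

Fallah, K., Toso, L. F., & Anderson, J. (2025). On the gradient domination of the LQG problem. arXiv:2507.09026.

Huang, J., Zhang, Z., Velasquez, A., Bastian, N. D., & Liu, J. (2026). Finite-time convergence and regret guarantees for neural reinforcement learning in POMDPs. arXiv:2611.07069.

Jordan, P., & Kamgarpour, M. (2026). Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377.

Kaijser, T. (1975). A limit theorem for partially observed Markov chains. *Annals of Probability*, 3.

Kar, A., Chandak, S., Singh, R., Sinhahajari, S., Moulines, E., Bhatnagar, S., & Bambos, N. (2026). Policy gradient methods for non-Markovian reinforcement learning. arXiv:2605.10816.

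Kara, A. D., & Yüksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. arXiv:2010.07452.

Kara, A. D., & Yüksel, S. (2023). Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. arXiv:2103.12158.

Müller, J., & Montúfar, G. (2022). The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. arXiv:2110.07409.

Travers, N. F. (2014). Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. arXiv:1211.6181.
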